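# The Exact Minimax Constant for Multiplayer Latent Bandits with Adversarial Nature

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret, including its leading constant, of multiplayer latent bandits in which an adaptive adversary selects the states. Suppose there are $B$ states, $C$ known clusters and $M$ players with $K$ actions each, and let $N=\min\{C,K^M\}$. In Problem A (common rewards, hidden actions) the minimax regret is $(1+o(1))\sqrt{2BNT}$. In Problem B (private i.i.d. rewards, visible actions) it is $(1+o(1))\sqrt{2BNT/M}$. These limits hold as $B$, $N$ and the number of rounds per state and arm grow. The previous bound for both problems was $O(BC\sqrt{T\log T})$. Our algorithms are deterministic. We also show that in Problem A the constant is strictly smaller when the states are fixed in advance or drawn at random.

## 1 Introduction

In a multi-armed bandit, a learner must discover the best arm while paying for every inferior arm it tries. The latent bandit of Maillard & Mannor (2014) adds a visible state, such as the user of a recommendation system or the location of a radio. Each state belongs to a hidden cluster, and the cluster determines the rewards.

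The paper *Adversarially Robust Latent Bandits in Multiplayer Asymmetric Settings*, cited below as ARLB, studies this model with adversarial states and a team that cannot communicate explicitly. Its Theorems 1 and 2 bound the regret in Problems A and B by $16BC\sqrt{T\log T}+O(MBC)$. We replace this bound by the asymptotically exact value.

**Our contribution** Theorems 1 and 2 give regret $(1+o(1))\sqrt{2BNT}$ in Problem A and $(1+o(1))\sqrt{2BNT/M}$ in Problem B. They also yield $O(\sqrt{BNT})$ for all parameter values, which improves the order in ARLB by a factor of at least $\sqrt{BC\log T}$. Theorem 3 shows that neither leading constant can be lowered, even with free communication. Theorem 4 shows that the constant $\sqrt2$ drops to at most $1.37$ when nature cannot react to the players.

**Related Works** **Latent Bandits:** For one latent state with known models, Hong et al. (2020) obtain $O(\sqrt{CT\log T})$. For unknown clusters and i.i.d. states, Lee et al. (2023) and Lu & Zhang (2026) determine the minimax rate up to logarithms. These works do not identify leading constants.

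**Minimax Bandits:** The order $\sqrt{NT}$ for $N$ arms is classical (Auer et al., 2002; Audibert & Bubeck, 2009). Running an anytime algorithm (Degenne & Perchet, 2016) in each state gives $O(\sqrt{BNT})$ for a fixed state sequence, so we claim no novelty for that order alone. For rewards in $[0,1]$, the best constant we know of, even with one state, is the $\sqrt{2NT}+O(N)$ of Zimmert & Lattimore (2019), who also allow adversarial rewards. Rewards in $[0,1]$ are $\tfrac12$-sub-Gaussian, so for stochastic rewards Proposition 9 halves that constant.

Several of our ingredients have precedents. A bonus inversely proportional to the number of pulls appears in Simchi-Levi et al. (2022). Controlling the deepest underestimate of the best arm comes from the analysis of MOSS (Lattimore & Szepesvári, 2020, Chapter 9). Reading indices as prices recalls Weber (1992), and auctions among subsidized hypotheses appear in Oesterheld et al. (2023). Our lower bound applies the entropy method of Garivier et al. (2019) to a search problem like that of Lai et al. (2011). The main new step is Lemma 8.

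**Multiplayer Bandits:** Problems A–C come from Chang et al. (2022). Chang & Lu (2023) signal through observed actions in Problem B, without pooling the private samples. Sending statistics through actions goes back to Boursier & Perchet (2019), and gains from pooling are familiar in distributed bandits (Wang et al., 2020).

## 2 Preliminary

### 2.1 Single-player latent bandits

There are $B$ states and $C$ clusters. An arbitrary unknown map assigns a cluster to each state. The reward distributions $\nu_{a,c}$ are known and 1-sub-Gaussian, with means in $[0,1]$. (The proofs in ARLB also use that gaps are at most one.)

In round $t$, nature shows a state $b_t$, an arm $a_t$ is played, and a fresh reward is drawn. Nature is *adaptive*: it may use the instance, the strategy, and all past actions and rewards. Let $\mu_{a,b}$ be the mean of arm $a$ in state $b$, and let $v_b=\max_a\mu_{a,b}$. The regret is

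$$\mathcal R_T=\mathbb E\sum_{t=1}^T\bigl(v_{b_t}-\mu_{a_t,b_t}\bigr).$$

### 2.2 Multiplayer latent bandits

Each of $M$ players has $K$ actions, and an arm is now a joint action. The players know $T$, agree on a strategy beforehand, and all see $b_t$.

Let $N=\min\{C,K^M\}\ge2$. Fix a list $\mathscr A^\star$ of $N$ joint arms containing an optimal arm $\star_c$ of every cluster $c$. We write $\star_b$ for the listed optimal arm of the cluster of $b$. Our algorithms use the cluster distributions only through this list.

**Problem A: Information Asymmetry in Actions.** All players get the same reward and do not see one another's actions.

**Problem B: Information Asymmetry in Rewards.** The players get private i.i.d. rewards and see the joint action.

**Problem C: Asymmetry in Rewards and Actions.** Rewards are private and i.i.d., and actions are hidden.

The *pooled reward* is the common reward in Problem A and the average of the $M$ rewards in Problem B. It is $\sigma$-sub-Gaussian, with $\sigma=1$ and $\sigma=M^{-1/2}$ respectively. Throughout, $\kappa$ and the constants in $O(\cdot)$ are absolute.

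## 3 Main Results

### 3.1 Problem A: Information Asymmetry in Actions

The players share all observations, so they stay coordinated by running the same deterministic algorithm. The difficulty is that nature can dwell on the states in which the best arm has been unlucky.

We hold a separate auction for each state. A *bidder* is a record attached to one arm, and the highest bidder's arm is played. Let $S_j$ be the sum of the pooled rewards in the first $j$ rounds that a given bidder wins. Whenever $j$ is a cube, the players form a *report* $\hat S_j$, a function of the rewards in those $j$ rounds, with

$$S_j\le \hat S_j\le S_j+1,\qquad \hat S_0=0. \tag{1}$$

In Problem A we take $\hat S_j=S_j$. Let $j^\circ$ be the largest cube that is at most $j$. There are two kinds of bidder. After $j$ wins:

- A **trial** bids $(\hat S_{j^\circ}+L)/j^\circ$, or $+\infty$ if $j=0$.
- A **contract** with price $\beta$ bids $\beta$ if $\varepsilon m+\hat S_{j^\circ}-\beta j^\circ\ge0$, and $-\infty$ otherwise.

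With $h=T/(BN)$, the parameters are

$$\lambda=\frac{\sigma}{\sqrt{2h}},\quad \delta=\tfrac14\max\{N^{-1/7},(\sigma^{12}h)^{-1/16}\},\quad n=\Bigl\lceil\frac{\delta T}{B}\Bigr\rceil,\quad L=\frac{\lambda n}{N},\quad \varepsilon=\delta\lambda, \tag{2}$$

and $m$ is the least cube that is at least $128h\delta^{-2}\log(1/\delta)$.

**Intuition:** The visits to a state are cut into blocks of length $n$. In each block every arm receives a fresh credit $L$, at a total cost of $\lambda$ per round. The remaining expected loss of a block is about $\sigma^2N/(2\lambda)$ times the probability that the best arm takes over in that block. A takeover earns a contract, so it needs to happen only once per state. Whatever nature does, the total is about $\lambda T+B\sigma^2N/(2\lambda)=\sigma\sqrt{2BNT}$.

---

**Algorithm 1** `Multiple-K-Auction-A`

1. **Input:** the list $\mathscr A^\star$ and the parameters (2).
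2. **For** each round, receive the state $b$ and do the following.
   1. If $b$ has no open block, open one and create a new trial for every arm in $\mathscr A^\star$.
   2. Play the arm of the highest bidder of $b$. Break ties by order of creation, then by a fixed order of arms.
   3. Add the reward to the winner's record. If its number of wins is a cube, form its report.
   4. If the block now has $n$ rounds, close it. For every trial with at least $m$ wins, create a contract for its arm, with an empty record and price $\beta=\hat S_m/m-\varepsilon$ computed from that trial. Discard all trials and keep all contracts.

---

All proofs are in the Appendix.

**Theorem 1** *In Problem A with $T\ge4BN$, against every adaptive nature, `Multiple-K-Auction-A` satisfies*

$$\mathcal R_T\le\sqrt{2BNT}\,\Bigl(1+\kappa N^{-1/7}+\kappa\,(BN/T)^{1/16}\Bigr).$$

If $T<4BN$, every strategy has $\mathcal R_T\le T\le2\sqrt{BNT}$. The order $\sqrt{BNT}$ is therefore attained for all parameter values.

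#### 3.1.1 Example

Take $L=2$. Suppose a state has two trials with eight wins each and sums $3.2$ and $4.4$, together with a contract of price $0.7$. The bids are $0.65$, $0.8$ and $0.7$, so the second trial plays until its 27th win. If its sum is then $14.2$, its bid falls to $0.6$ and the contract takes over. Both trials restart with fresh credit in the next block, so bad luck cannot exclude an arm for good.

### 3.2 Problem B: Information Asymmetry in Rewards

No player sees the pooled reward, but the visible actions can carry messages.

**Intuition:** A bidder with $j$ wins needs at most $j^{1/3}$ reports, each of logarithmic length. Broadcasting them has a lower-order cost and divides the noise variance by $M$.

---

**Algorithm 2** `Multiple-K-Auction-B`

1. Run Algorithm 1 with $\sigma=M^{-1/2}$. When a report is due, pause all auctions.
2. Each player $i$ computes her private sum $S^i_j$ for that bidder. She spells out $\lceil S_j^i\rceil$ with two of her actions, using a prefix-free code that spends $O(\log(2+|z|))$ bits on the integer $z$. All players transmit at once, ignoring the states and rewards of these rounds.
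3. When all have finished, set $\hat S_j=\frac1M\sum_i\lceil S^i_j\rceil$ and resume.

---

**Theorem 2** *In Problem B with $T\ge4M^6BN$, against every adaptive nature, `Multiple-K-Auction-B` satisfies*

$$\mathcal R_T\le\sqrt{\frac{2BNT}{M}}\,\Bigl(1+\kappa N^{-1/7}+\kappa\,(M^6BN/T)^{1/16}\Bigr).$$

The team may instead pool the rewards of only $M'\le M$ players, which gives the same statement with $M'$ in place of $M$ and $N$ unchanged. Taking $M'=1$ gives $O(\sqrt{BNT})$ at every horizon.

### 3.3 Lower Bounds and the Price of an Adaptive Nature

**Theorem 3** *Let $T\ge2BN$. For every strategy in Problem A or B, even a randomized one with free communication, there are a unit-variance Gaussian instance and an adaptive nature for which*

$$\mathcal R_T\ge\sigma\sqrt{2BNT}\,\bigl(1-\kappa\min\{B,N\}^{-1/3}\bigr).$$

*In Problem C with $K\ge C$ and no communication, the same bound holds with $\sigma=1$.*

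Thus the gain of $\sqrt M$ in Theorem 2 can disappear when actions are hidden. Combining Theorems 1–3 gives the exact value.

**Corollary** *Let $B,N\to\infty$. If $T/(BN)\to\infty$, the minimax regret in Problem A is $(1+o(1))\sqrt{2BNT}$. If $T/(M^6BN)\to\infty$, the minimax regret in Problem B is $(1+o(1))\sqrt{2BNT/M}$.*

The adversary in Theorem 3 leaves a state once the players have found its best arm. The next result shows that some such reaction is necessary, because $1.37<\sqrt2$.

**Theorem 4** *In Problem A, let $T\ge BN$ and suppose that the state sequence is chosen before play, deterministically or at random. Run Algorithm 1 with one block per state that never closes, and with $L=\sqrt{0.753\,T/(2BN)}$. Then*

$$\mathcal R_T\le1.37\sqrt{BNT}+\kappa\,(BN)^{3/5}T^{2/5}.$$

## 4 Conclusion

Against an adaptive nature, the minimax regret of Problems A and B is asymptotically $\sigma\sqrt{2BNT}$, where $\sigma$ is the noise level of the pooled reward. Deterministic strategies attain it without explicit communication.

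We did not optimize $\kappa$ or the error exponents, and the resulting convergence is slow. We leave open the exact constant for fixed $N$ or fixed $B$, and for a non-adaptive nature. We prove no new upper bound for Problem C.

## A Important Lemmas

We begin with two standard inequalities. Let $W_j$ be the partial sums of i.i.d. centered $\sigma$-sub-Gaussian variables.

**Lemma 5** *For $x,y>0$, $\;\mathbb P(\exists j:\ W_j\le-y-xj)\le e^{-2xy/\sigma^2}$.*

**Proof:** The process $\exp(-2x(W_j+xj)/\sigma^2)$ is a nonnegative supermartingale starting at one. Apply Ville's inequality. $\square$

**Lemma 6** *For $z>0$ and $k\ge1$, $\;\mathbb P(\exists j\le k:\ W_j\le-z)\le e^{-z^2/(2k\sigma^2)}$.*

**Proof:** Take $y=z/2$ and $x=z/(2k)$ in Lemma 5. $\square$

**Reward tapes.** Index the possible bidders by state, block of origin, arm and kind. Give each an independent infinite tape of i.i.d. rewards (reward vectors in Problem B), and let the winner of a round read its next entry. Nature and the message rounds use separate randomness. This construction does not change the law of the game, and it has two useful properties.

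- The event that a bidder is created does not depend on that bidder's tape.
- The tapes of a state $b$ determine an infinite sequence of auction rounds for $b$. Nature and the horizon only decide how long a prefix of it is played.

Quantities attached to a block refer to its full $n$ rounds in this infinite sequence, unless we say otherwise. Let $\mathrm{Reg}$ be the sum of the gaps over the auction rounds actually played, and let $R=\mathbb E\,\mathrm{Reg}$. For a bidder at state $b$, write $v=v_b$, let $\Delta$ be the gap of its arm, and put $W_j=S_j-j(v-\Delta)$.

The bid with which a bidder obtains its $j$-th win is based on its first $j^-:=(j-1)^\circ$ rewards. The next lemma controls the other rewards.

**Lemma 7** *Let $\sigma\le1$, and suppose that at most $Q$ bidders are created. Select any set of bidders and, for each, an integer $j$ between one and its number of wins. The selection may depend on the whole game. For every $\delta\in(0,1)$,*

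$$\mathbb E\sum_{\text{selected}}\bigl[(j-j^-)v-(S_j-S_{j^-})\bigr]\le\delta R+O\bigl(Q/\delta^2+Q^{3/5}T^{2/5}\bigr).$$

**Proof:** Each summand equals $\Delta(j-j^-)+W_{j^-}-W_j$. Write $j^-=l^3$, so that $j-j^-\le3l^2+3l+1\le7j^{2/3}$. Since $\Delta\le1$,

$$\Delta(j-j^-)\le7(\Delta j)^{2/3}\le\delta\Delta j+343/\delta^2.$$

The terms $\Delta j$ sum to at most $\mathrm{Reg}$.

For the noise, define from the bidder's tape

$$G=\sup_{l\ge0}\ \max_{l^3<i\le(l+1)^3}\bigl(W_{l^3}-W_i-(l+1)^{6/5}\bigr)_+ .$$

The $l$-th range has at most $3(l+1)^2$ elements, so Lemma 6 gives

$$\mathbb EG\le\sum_{u\ge1}\int_{u^{6/5}}^\infty e^{-z^2/(6u^2)}\,dz=O(1).$$

Since $l+1\le2j^{1/3}$ when $j^-=l^3$, we have $W_{j^-}-W_j\le3j^{2/5}+G$. Hölder's inequality gives $\sum j^{2/5}\le Q^{3/5}T^{2/5}$. Each $G$ is independent of the creation of its bidder, so $\mathbb E\sum G=O(Q)$. $\square$

**Prices in a block.** Call the trial of $\star_b$ in a block its *star trial*. From its tape define

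$$D=\sup_{j\ge1}\Bigl(v-\frac{S_j+L}{j}\Bigr)_+,\qquad\text{and let }\ \theta=\frac{\sigma^2}{2L}.$$

By (1), the star trial always bids at least $v-D$. Hence every winning bid in the block is at least $v-D$. Lemma 5 and continuity in $x$ give

$$\mathbb P(D\ge x)\le e^{-x/\theta}\qquad(x\ge0). \tag{3}$$

The *shadow run* of the block deletes the star trial and runs the other bidders, on the same tapes, for $(n-m)_+$ rounds. Let $d$ be the least nonnegative number such that all its winning bids are at least $v-d$. Put $X=\min\{D,d\}$.

A bid depends only on the bidder's own record, and ties follow a fixed order. So the rounds of the block not won by the star trial follow the shadow run, with the same winners and bids in the same order. Call the first $(n-m)_+$ of these rounds *early* and the rest *late*. There are at most $m$ late rounds, and

$$\text{early winning bids are at least }v-X,\qquad\text{late ones are at least }v-D. \tag{4}$$

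At most $J=T/n+B$ blocks are opened during the game.

**Lemma 8** *Let $\sigma\le1$ and $\sigma^{12}h\ge4$, and use the parameters (2). Against every adaptive nature,*

$$\mathbb E\sum_{\text{opened blocks}}X\le\theta B+J(3\theta\delta^2+2\varepsilon).$$

**Proof:** Fix a state and a block. Let $W$ be the noise sums of the star trial, and $W'$ those of the contract it may produce. Call the block *steady* if

$$|W_m|\le\varepsilon m/4\qquad\text{and}\qquad W'_j\ge-\varepsilon m-\varepsilon j/2\quad\text{for all }j.$$

Our parameters satisfy $m\varepsilon^2/(32\sigma^2)\ge2\log(1/\delta)$. By Lemmas 5 and 6, the block is steady with probability at least $1-3\delta^2$. Call the block *successful* if it is steady and its star trial wins at least $m$ rounds.

We also have $m\varepsilon\ge4$. By (1), a successful block therefore produces a contract with

$$v-5\varepsilon/4\le\beta\le v-\varepsilon/2.$$

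At every report, this contract has $\varepsilon m+\hat S_j-\beta j\ge\varepsilon m+W'_j+\varepsilon j/2\ge0$. It bids $\beta$ forever, in shadow runs as well. Every later block of the same state thus has $X\le d\le2\varepsilon$.

Let $E$ be the event that the fixed block is opened in the game and no earlier block of its state is successful. Let $\mathcal G$ be generated by all randomness except the two tapes behind $W$ and $W'$. Then $E$ and $d$ are $\mathcal G$-measurable, while $D$ and steadiness are independent of $\mathcal G$.

If $D<d$, one of the winning bids in the shadow run equals $v-d$. That bid can never beat the star trial. So the other bidders win fewer than $n-m$ rounds, and the star trial wins at least $m$. Using (3) twice,

$$\mathbb E[X\mid\mathcal G]\le\int_0^de^{-x/\theta}dx=\theta\bigl(1-e^{-d/\theta}\bigr)\le\theta\,\mathbb P(D<d\mid\mathcal G)\le\theta\,\mathbb P(\text{successful}\mid\mathcal G)+3\theta\delta^2 .$$

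Multiply by $\mathbb I\{E\}$, take expectations, and sum over all blocks. In each state, at most one block both satisfies $E$ and is successful. These blocks therefore contribute at most $\theta B+3J\theta\delta^2$. The other opened blocks contribute at most $2J\varepsilon$. $\square$

## B Regret bound of `Multiple-K-Auction-A`

In Problem A every round is an auction round, so Theorem 1 is the case $\sigma=1$ of the following statement.

**Proposition 9** *Suppose that the pooled rewards are $\sigma$-sub-Gaussian with $\sigma\le1$ and $\sigma^{12}h\ge4$, and that the reports satisfy (1). With the parameters (2), $R\le(1+O(\delta))\,\sigma\sqrt{2BNT}$.*

**Proof:** Put $\ell=\log(1/\delta)$ and $g=2\theta\ell/\delta$. Call a non-star trial *near* if its gap is at most $g$, and *far* otherwise. At most $JN$ trials and $T/m$ contracts are created, so we may take $Q=JN+T/m$.

**Step 1: Charged rounds.** Rounds won by star trials have no regret. Late rounds won by near trials cost at most $Jmg$ in total. Call all other auction rounds of the game *charged*. Given the instance, whether a round is charged is determined before its pooled reward $Y_t$ is drawn. Hence

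$$R\le Jmg+\mathbb E\sum_{t\text{ charged}}(v_{b_t}-Y_t). \tag{5}$$

The charged rounds of any bidder form an initial segment of its wins. A bidder with $j\ge1$ charged rounds contributes $jv-S_j$ to the sum in (5). Lemma 7 handles the part after win $j^-$, so it remains to bound $j^-v-S_{j^-}$.

**Step 2: Accounting.** We use (1), (4), and the bid made in the bidder's last charged round. Each bound below is trivial if $j^-=0$.

- A near trial won that round early, so $j^-v-S_{j^-}\le L+1+jX$.
- A far trial bid at least $v-D$, so $j^-v-S_{j^-}\le L+1+jD$.
- A contract was still bidding $\beta$, so $j^-v-S_{j^-}\le\varepsilon m+1+j(v-\beta)_+$. At each of its wins, $(v-\beta)_+$ is at most the current block's $X$ if the round is early, and at most its $D$ if the round is late.

Let $F$ be the number of rounds of a block that far trials actually win in the game. The bounds above sum to at most

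$$JNL+\varepsilon T+Q+\sum_{\text{opened blocks}}(nX+mD+FD).$$

We have $FD\le\delta gF+n(D-\delta g)_+$ and $g\sum F\le\mathrm{Reg}$. By (3), $\mathbb ED\le\theta$ and $\mathbb E(D-\delta g)_+\le\theta\delta^2$. Moreover, $D$ is independent of the opening of its block. Combining these facts with (5) and Lemmas 7 and 8 gives

$$(1-2\delta)R\le JNL+n\theta B+\varepsilon T+nJ(4\theta\delta^2+2\varepsilon)+Jm(g+\theta)+O\bigl(Q/\delta^2+Q^{3/5}T^{2/5}\bigr). \tag{6}$$

**Step 3: Substituting the parameters.** We have $\delta\le1/4$ and $\delta T/B=\delta Nh\ge1$. It follows that

$$nJ\le(1+2\delta)T,\qquad J\le2B/\delta,\qquad \theta=\frac{\lambda T}{nB}\le\frac\lambda\delta,\qquad h\le m=O(h\ell/\delta^2),\qquad Q\le3BN/\delta.$$

The two main terms of (6) are

$$JNL=\lambda nJ\le(1+2\delta)\lambda T\qquad\text{and}\qquad n\theta B=\lambda T.$$

The next two terms are $O(\delta\lambda T)$. Since $1/N\le(4\delta)^7$ and $\delta\ell^2=O(1)$,

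$$Jm(g+\theta)=O\Bigl(\frac{\lambda T\ell^2}{N\delta^5}\Bigr)=O(\delta\lambda T).$$

Finally, $\lambda T=\sigma BN\sqrt{h/2}$ and $(\sigma^{12}h)^{-1}\le(4\delta)^{16}$. Hence $Q/\delta^2=O\bigl(\lambda T\delta^{-3}(\sigma^2h)^{-1/2}\bigr)=O(\delta\lambda T)$, and

$$Q^{3/5}T^{2/5}=O\bigl(\lambda T\,\delta^{-3/5}\sigma^{1/5}(\sigma^{12}h)^{-1/10}\bigr)=O(\sigma^{1/5}\delta\lambda T). \tag{7}$$

Thus $R\le(1+O(\delta))\,2\lambda T$, and $2\lambda T=\sigma\sqrt{2BNT}$. $\square$

## C Regret bound of `Multiple-K-Auction-B`

We prove Theorem 2.

**Proof:** All bids are computed from public reports, so the players stay coordinated. The reports satisfy (1). Proposition 9 with $\sigma=M^{-1/2}$ therefore bounds the regret of the auction rounds. Each message round costs at most one, and it remains to count these rounds.

For each bidder, let $V=\sup_{j\ge1}\max_{i\le M}|S_j^i|/j$ along its tape. Apply Lemma 5 with $x=y=z/2$ to each player's noise and to its negative. This gives $\mathbb P(V>1+z)\le2Me^{-z^2/2}$, so

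$$\mathbb E\log^{5/3}(3+V)=O(1+\mathbb EV)=O\bigl(\sqrt{\log 2M}\bigr).$$

A bidder with $j$ wins needs at most $j^{1/3}$ reports, each lasting $O(\log(3+jV))$ rounds. Its messages take $O(j^{2/5}\log(3+V))$ rounds in all.

The variable $V$ is independent of the creation of its bidder. By the inequalities of Hölder and Jensen, the expected number of message rounds is at most a constant times

$$T^{2/5}\Bigl(\mathbb E\sum_{\text{bidders}}\log^{5/3}(3+V)\Bigr)^{3/5}=O\bigl(Q^{3/5}T^{2/5}(\log2M)^{3/10}\bigr).$$

By (7) and $\sigma^{1/5}=M^{-1/10}$, this is $O(\delta\lambda T)$. $\square$

## D Lower bound against an adaptive nature

We prove Theorem 3.

**Proof:** Let $s=\min\{B,N\}$. By enlarging $\kappa$, we may assume that $s$ exceeds any fixed constant. Set

$$\Delta=\sigma\sqrt{2BN/T}\le1,\qquad t_0=T/B,\qquad H=\lceil t_0\log s\rceil,\qquad r=\lceil t_0/\sqrt N\rceil .$$

Label $N$ joint arms $1,\dots,N$. In cluster $a\le N$, arm $a$ has mean $\Delta$ and every other joint arm has mean zero. Any further clusters are unused. Assign the states to these $N$ clusters independently and uniformly.

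It suffices to bound the regret averaged over this assignment. We may give one learner all observations and condition on its random seed. Extend its strategy arbitrarily past round $T$.

Nature presents the states in order. It stays in state $b$ until the optimal arm has been played $r$ times there or $H$ rounds have passed. Let $\tau_b$ be the length of this stay. After the last stay, nature acts arbitrarily.

**Length of one stay.** Condition on everything before state $b$ appears. The cluster of $b$ is still uniform. Fix an integer $0\le t<H$ and consider $t$ consecutive rounds in $b$. Let $P_a$ be their law under cluster $a$, and $P_0$ their law when all means are zero. Let $n_a$ be the number of plays of arm $a$ in these rounds, and define

$$p=\frac1N\sum_{a=1}^NP_0(n_a<r),\qquad q_t=\frac1N\sum_{a=1}^NP_a(n_a<r).$$

Then $q_t$ is the conditional probability that $\tau_b>t$. At most $t/r$ arms can be played $r$ times, so $p\ge1-\gamma$, where $\gamma=(\log s)/\sqrt s\le\tfrac12$.

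Let $\mathrm{kl}$ and $\mathrm{Ent}$ denote binary relative entropy and binary entropy. By convexity, data processing and the chain rule,

$$p\log\frac1{q_t}-\mathrm{Ent}(p)\le\mathrm{kl}(p,q_t)\le\frac1N\sum_a\mathrm{KL}(P_0\|P_a)=\frac{\Delta^2}{2\sigma^2N}\sum_a\mathbb E_0n_a\le\frac t{t_0}.$$

Since $t/t_0\le\log s$ and $1/p\le1+2\gamma$, we obtain $q_t\ge e^{-t/t_0-\zeta}$, where

$$\zeta=2\gamma\log s+2\,\mathrm{Ent}(\gamma)=O(s^{-1/2}\log^2s).$$

Summing over $t<H$ shows that the conditional mean of $\tau_b$ is at least $e^{-\zeta}(1-1/s)\,t_0$.

**Summing the stays.** The differences between the $\tau_b$ and their conditional means are martingale increments bounded by $H$. Their sum has expected absolute value at most $H\sqrt B$. Therefore

$$\mathbb E\min\Bigl\{T,\sum_b\tau_b\Bigr\}\ge e^{-\zeta}(1-1/s)\,T-H\sqrt B.$$

All but at most $Br$ rounds of the stays have regret $\Delta$. Also $H\sqrt B=O(Ts^{-1/2}\log s)$ and $Br=O(Ts^{-1/2})$. The average regret is thus at least $\Delta T\,(1-O(s^{-1/2}\log^2s))$. Since $\Delta T=\sigma\sqrt{2BNT}$, the claim for Problems A and B follows.

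For Problem C with $K\ge C$, let cluster $a$ give mean $\Delta$ to every joint arm whose first coordinate is $a$, and mean zero to the others. The other players then affect neither player 1's rewards nor the regret. The same argument applies to player 1 alone, with $\sigma=1$. $\square$

## E Regret bound against a non-adaptive nature

We prove Theorem 4.

**Proof:** Condition on the state sequence, and let $T_b$ be the number of visits to $b$. No contracts are created, so $Q=BN$.

In state $b$, take a non-star trial of smallest gap $\Delta'$. Define $D'$ from its tape in the same way as $D$, with its own mean $v-\Delta'$ in place of $v$. Then $D$ and $D'$ are independent, and both satisfy (3). Every winning bid is at least $v-Z$, where $Z=\min\{D,\Delta'+D'\}$.

As in Step 2 of Proposition 9, a non-star trial with $j\ge1$ wins and gap $\Delta\ge\Delta'$ satisfies

$$j^-v-S_{j^-}\le L+jZ\le L+\tfrac1{10}\Delta j+j\,(Z-\Delta'/10)_+ .$$

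With $u=\Delta'/\theta$,

$$\mathbb E(Z-\Delta'/10)_+\le\int_{\Delta'/10}^{\Delta'}e^{-x/\theta}dx+\int_{\Delta'}^\infty e^{-(2x-\Delta')/\theta}dx=\theta\bigl(e^{-u/10}-\tfrac12e^{-u}\bigr).$$

The last bracket is largest when $e^{-9u/10}=1/5$, where it equals $0.9\cdot5^{-1/9}<0.753$.

As in (5), the regret equals the expected sum of $jv-S_j$ over the non-star trials. The win counts in state $b$ sum to at most $T_b$, which is fixed. Summing over states and applying Lemma 7 with $\delta=0.004$ gives

$$0.896\,\mathcal R_T\le BNL+\frac{0.753\,T}{2L}+O\bigl((BN)^{3/5}T^{2/5}\bigr).$$

With the stated $L$, the first two terms sum to $\sqrt{1.506\,BNT}$. The theorem follows because $\sqrt{1.506}/0.896<1.37$. $\square$
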